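# Testing the Core of Graphical Hedonic Games Takes a Sample of $\tilde\Theta(\min\{n,(n/d)^2\})$ Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coalition structure is core stable if no group of players would all be better off on their own. We ask how many players one must inspect to test whether such a structure exists. We consider symmetric games in which each of $n$ players has at most $d$ friends and enemies, valued $+1$ and $-1$, and coalitions may have any size. For every fixed $\epsilon$, we give a two-sided error tester that samples $O((n/d)^2\log^2(2n/d))$ players. In particular, core existence is testable with constantly many queries in the dense graph model. Conversely, for some fixed $\epsilon$, and whenever $d$ and $n/d$ exceed a constant, every tester must see $\Omega(\min\{n,(n/d)^2/\log(n/d)\})$ players. If also $d\le(n/\log n)^{1/3}$, it needs $\Omega(dn)$ queries, which is linear in the input size.

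## 1 Introduction

In a hedonic game, players split into coalitions, and each player cares only about the members of its own coalition. The core is the standard notion of stability against deviations by groups. It can be empty, and deciding whether it is non-empty is $\Sigma_2^p$-complete for additive preferences [19] and for several models of friends, enemies and neutral players [15].

For games that are too large to read, Fichtenberger and Rey [8] proposed property testing. A game is a graph of maximum degree $d$ with friend and enemy edges. A tester must distinguish stable games from games that remain unstable after any $\epsilon dn$ edge modifications. They test the existence of a perfect coalition structure, and they test whether a *given* structure is stable under several concepts. For the core, their verification tester needs a bound $c$ on the coalition size and makes $d^{O(c^2)}/\epsilon$ queries. They ask what can be tested when coalitions are unbounded, and whether stability is testable with constantly many queries in dense graphs.

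We answer both questions for the existence of a core-stable structure. There are two obstacles. First, the property has alternating quantifiers: there exists a partition that no coalition blocks. Second, blocking requires unanimity. The departure of about $d$ players can unravel a coalition of linear size, so estimates that are correct for most players do not suffice.

### 1.1 Our Contribution

Throughout, games are symmetric, friends and enemies have values $+1$ and $-1$, and coalition sizes are unbounded. We write $\nu=n/d$. A tester *sees* a player if that player occurs in a query or an answer.

**Theorem 1.** *For every $\epsilon>0$ and all $d\le n$, the existence of a core-stable coalition structure can be tested with two-sided error from the subgame induced by $O_\epsilon(\min\{n,\nu^2\log^2(2\nu)\})$ random players.*

For $d=\Omega(n)$, this is a constant number of pair queries. With adjacency lists it takes $\tilde O_\epsilon(n^2/d)$ queries, which is $o(dn)$ once $d=\omega(\sqrt n\log n)$. The proof is in Sections 3 and 4.1.

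**Theorem 2.** *There are constants $\epsilon>0$ and $d_0$ such that, whenever $d,\nu\ge d_0$, every $\epsilon$-tester for this property must, in the worst case,*

1. *see $\Omega(\min\{n,\nu^2/\log\nu\})$ players, and*
2. *make $\Omega(\min\{dn,\nu^2/\log\nu\})$ queries.*

*This holds for adaptive testers with two-sided error and both query types. It also holds for testing whether a given coalition structure is core stable.*

The proof is in Section 4.2. Together, the theorems determine the sample size up to a factor $O(\log^3\nu)$. Up to logarithmic factors, a vanishing fraction of the players suffices exactly when $d\gg\sqrt n$. Theorem 2 also shows that the verification tester of [8] cannot dispense with its bound on the coalition size.

### 1.2 Related Work

Goldreich, Goldwasser and Ron [12] test partition properties of dense graphs, and Lovász and Vesztergombi [13] treat general existentially quantified properties. At degree $d$, Max-Cut and correlation clustering can be estimated from $\tilde O(n/d)$ sampled vertices [7, 3, 4]. By Theorem 2, the core needs about the square of this number when $d\ge\sqrt n$. PAC stabilisation [18] and the fractional core [9] only require that a random coalition is unlikely to block, whereas we exclude every blocking coalition.

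We use several known ideas. Linear programming duality was applied to subsampling in [1, 4], and repeated halving appears in [11]. Our minimax step follows the proof of the dense model theorem in [16]. Sparse linear systems yield linear testing lower bounds in [6]. We also use the six-player game with empty core of Aziz, Brandt and Seedig [2], and the robust acyclic graphs of Blocki and Cinkoske [5], which build on Schnitger's grates [17].

## 2 Preliminaries

### 2.1 Hedonic Games

A *game* $G$ is an undirected graph on a set $N$ of $n$ players, with maximum degree at most $d\le n$, whose edges are labelled friend or enemy. This is the FEN-hedonic game of [8] with $f=e=1$. Its matrix $A$ has entry $+1$ for friends, $-1$ for enemies and $0$ otherwise. For any set $S$, let $u_i(S)=(A1_S)_i$.

A *coalition structure* $\Gamma$ is a partition of $N$, and $\Gamma(i)$ is the part containing $i$. The *gain* of $i\in S$ is $u_i(S)-u_i(\Gamma(i))$. A non-empty set $S$ *blocks* $\Gamma$ if all its members have positive gain. If no set blocks $\Gamma$, it is *core stable*.

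Relative to $\Gamma$, an edge is *bad* if it joins friends in different coalitions or enemies in the same coalition. Other edges are *good*. A player without bad edges is *content*.

**Observation 3.** *The gain of $i\in S$ is the number of bad edges minus the number of good edges from $i$ to $S\triangle\Gamma(i)$. Hence no blocking coalition contains a content player.*

To *pacify* a player is to delete its bad edges. This is the repair step used in [8].

### 2.2 Graph Property Testing

A modification inserts or deletes one edge. A game is *$\epsilon$-far* from a property if more than $\epsilon dn$ modifications are needed to obtain a game of maximum degree at most $d$ with that property. Our results also hold if the modified game may have larger degrees.

An *$\epsilon$-tester* accepts games with the property and rejects $\epsilon$-far games, each with probability at least $2/3$. A *pair query* returns $A_{ij}$. A *neighbour query* returns one entry of an adjacency list with its label. The dense model is the case $d=n$ with pair queries.

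Besides standard concentration bounds and the minimax theorem, we use three results.

**Weak regularity [10].** For every $\zeta>0$ there is $T$ with the following property. For every $A\in[-1,1]^{n\times n}$ there are a partition of $[n]$ into at most $T$ classes and a matrix $B\in[-1,1]^{n\times n}$, constant on pairs of classes, such that $|x^\top(A-B)y|\le\zeta n^2$ for all $x,y\in[-1,1]^n$.

**Vector contraction [14].** For a bounded set $\mathcal F$ of real matrices and independent uniform signs $\xi_j,\xi_{ja}$,
$$\mathbb E\sup_{f\in\mathcal F}\sum_j\xi_j\max_a f(j,a)\le\sqrt2\;\mathbb E\sup_{f\in\mathcal F}\sum_{j,a}\xi_{ja}f(j,a).$$

**Maximally ST-robust graphs [5].** For every $r$ there is an acyclic digraph with $r$ inputs, $r$ outputs, $O(r)$ nodes and constant in-degree with the following property. After any $k$ nodes are deleted, there remain $r-k$ inputs and $r-k$ outputs such that each of these inputs has a path to each of these outputs.

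We may assume that out-degrees are also bounded and that inputs have no incoming arcs. To achieve this, route outgoing arcs through binary trees and precede each input by a new source. The deletion of a new node is charged to the original node.

## 3 A Relaxed Notion of Core Stability

Our tester checks the following relaxation on its sample.

**Definition 4 (relaxed stability).** A game is *$(k,t,h)$-stable* if there are a coalition structure $\Gamma$ with at most $k$ coalitions and a set $R$ of at most $h$ *exempt* players such that every non-empty $S\subseteq N\setminus R$ has a member with gain at most $t$.

Taking $S=\{i\}$ shows that $u_i(\Gamma(i))\ge-t$ for all $i\notin R$.

**Lemma 5.** *A game with non-empty core is $(k,t,dn/(kt))$-stable for all $k\ge1$ and $t>0$.*

*Proof.* Give each coalition of a core-stable structure one of $k$ colours at random, and merge coalitions of equal colour. In expectation, at most $d/k$ neighbours of a player newly enter its coalition. Exempt the players for whom this number exceeds $t$, and apply Markov's inequality. ∎

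The converse is harder, because the relaxation says nothing about small gains, while the core forbids every gain.

**Lemma 6.** *Let $0<\epsilon\le1/100$ and $\beta=\epsilon^{8\lceil1/\epsilon\rceil}$. For every $k$ there is $C=C(\epsilon,k)$ with the following property. If $d^2\ge Cn$ and $G$ is $(k,\beta d,\epsilon n)$-stable, then $O(\epsilon dn)$ modifications turn $G$ into a game of maximum degree at most $d$ with non-empty core. The implied constant is absolute.*

*Proof.* Let $\Gamma$ and $R$ witness relaxed stability. Note that $d\ge C$. The symbol $u_i$ always refers to $G$.

*Choosing a scale.* By pigeonhole there is $z=\epsilon^{8j}d$, with $0\le j<\lceil1/\epsilon\rceil$, such that at most $\epsilon n$ players lie in coalitions of size in $(\epsilon^8z,z]$. Call these coalitions *medium* and bigger ones *large*. Let $P$ be the union of the remaining coalitions. Put $s=\epsilon^4z$. Then $\beta d\le\epsilon^4s$, and $u_i(\Gamma(i))\le\epsilon^4s$ for $i\in P$.

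*Regrouping.* We arrange all but $\epsilon n$ players of $P$ in *groups* of size between $s/2$ and $s$ with the following property. For every $S\subseteq N$ there is $D\subseteq S$ with $|D|\le s$ such that
$$u_i(S\setminus K)-|K\setminus S|\le u_i(S\setminus D)+\beta d\tag{1}$$
for every group $K$ and every $i\in S\cap K$. We allow fewer than $\beta d/4$ exceptional players $i$ in total, and none if $|S|\le\beta d$.

If $|P|\le\epsilon n$, form no groups. Otherwise $\epsilon n<|P|\le k\epsilon^4s$, so $n\le kd$. Apply weak regularity with $\zeta=\beta^2/(5k^3)$, and split each class into its parts inside and outside $P$. Form $g=\lceil|P|/s\rceil\le k$ groups, each containing $\lfloor|W|/g\rfloor$ players of every class $W\subseteq P$. For large $C$, the group sizes and the number of leftover players are as required.

If $|S|\le\beta d$, take $D=\emptyset$. Otherwise let $D$ contain $\min\{|S\cap W|,\lfloor|W|/g\rfloor\}$ members of $S\cap W$ for each class $W\subseteq P$. Then $|S\cap K\cap W|\le|D\cap W|\le|K\cap W|$, and so
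$$\big(B(1_D-1_{S\cap K})\big)_i\le|D|-|S\cap K|\le|K\setminus S|.$$
With $A$ in place of $B$, the left side equals $u_i(S\setminus K)-u_i(S\setminus D)$. The absolute errors of this replacement sum to at most $g\zeta n^2\le\beta^2d^2/5$ over all grouped players. This proves (1).

*Modifying the game.* Let $\Gamma'$ consist of the medium and large coalitions, the groups, and singletons for the rest. From now on, bad and good refer to $\Gamma'$. No step creates a bad edge, so content players stay content.

(a) Pacify $R$, the medium coalitions and the ungrouped players of $P$.

(b) For each grouped player, delete $\lfloor s\rfloor$ friend edges leaving its group. If it has fewer, delete all of them, and also delete $\lfloor s\rfloor$ enemy edges leaving its group, or all of these if there are fewer. Then make every group a clique of friends. Degrees stay at most $d$, and every deleted good edge has a content endpoint.

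(c) Let $b=\lfloor\epsilon z\rfloor$. For each member of a large coalition, delete $b$ bad edges, or all if there are fewer. Call such a player *needy* if it is not content and has fewer than $b$ friends in its coalition. While two needy players of one coalition are not friends, make them friends. Degrees stay at most $d$. The needy players that remain in a coalition are pairwise friends, so there are at most $b$ of them. This is at most an $\epsilon$-fraction of the coalition. Pacify them.

(d) Every non-content player $i$ now has at least $F_i$ friends in its coalition, where $F_i=s/4$ in a group and $F_i=\epsilon z/2$ in a large coalition. Pacify each player independently with probability $\epsilon$. Then pacify every non-content $i$ with fewer than $\epsilon F_i/2$ content friends in its coalition. By Chebyshev's inequality, some outcome pacifies at most $2\epsilon n$ players. Call the resulting game $G_1$.

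(e) Delete each bad edge of $G_1$ independently with probability $\epsilon$, obtaining $G_2$. Let $E$ be the matrix of $G_2$ minus its expectation. Fix an outcome with at most $\epsilon dn$ deletions such that

- $|(E1_{\Gamma'(i)})_i|\le\beta d$ for all $i$, and
- for every $x\in\{-1,0,1\}^n$, fewer than $\beta d/4$ entries of $Ex$ exceed $\beta d$ in absolute value.

Such an outcome exists. The bound on deletions holds with probability at least $1/2$. The first property holds with high probability by Hoeffding's inequality, as $n\le d^2$. If the second fails, then $y^\top Ex>\beta d\lceil\beta d/4\rceil$ for some $y\in\{-1,0,1\}^n$ with $\lceil\beta d/4\rceil$ non-zero entries. By Hoeffding's inequality and a union bound, this has probability at most $9^n\exp(-\beta^3d^2/8)$, which is small because $d^2\ge Cn$.

Each step makes $O(\epsilon dn)$ modifications.

*Stability.* Suppose that $S$ blocks $\Gamma'$ in $G_2$. Then $S$ contains no content player. Take $D$ as in (1). Let $Z$ consist of those $i\in S$ that violate (1) or have $|(E(1_S-1_{\Gamma'(i)}))_i|>2\beta d$. Then $|Z|<\beta d/2$, and $Z=\emptyset$ if $|S|\le\beta d$. Hence $S\setminus Z\neq\emptyset$.

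Let $i\in S\setminus Z$ have $e^-$ bad and $e^+$ good edges to $S\triangle\Gamma'(i)$ in $G_1$. Its content friends lie outside $S$, so $e^+\ge\epsilon F_i/2$. Its gain in $G_2$ is positive, so $(1-\epsilon)e^--e^+>-2\beta d$. Its gain in $G_1$ therefore satisfies
$$e^--e^+\ge\epsilon^2F_i/2-3\beta d.$$

If $i$ is in a large coalition, Observation 3 shows that this gain is at most $u_i(S)-u_i(\Gamma(i))$. If $i$ is in a group $K$, it is at most $u_i(S\setminus K)-|K\setminus S|$. In the first case we use $|D|\le s$ and $\epsilon^3z/4\ge25s$. In the second we use (1) and $\epsilon^2s/8\ge8\epsilon^4s$. Both cases give
$$u_i(S\setminus D)\ge u_i(\Gamma(i))+3\beta d.\tag{2}$$

Since $u_i(\Gamma(i))\ge-\beta d$, we get $|S\setminus D|\ge2\beta d$. Thus $S\setminus(D\cup Z)$ is non-empty. It avoids $R$, and by (2) each of its members gains more than $\beta d$ over $\Gamma$ in $G$. This is a contradiction. ∎

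## 4 Property Testing Results for the Core

### 4.1 Testing Existence

We first show that relaxed stability transfers in both directions between a game and a random half of it.

**Lemma 7.** *There is an absolute constant $C$ with the following property. Let $G$ have at most $n$ players, where $n\ge2$, and maximum degree at most $\Delta\le n$. Let $0<\delta<1$ and $\Delta^2\ge Ck^4\delta^{-6}n\log^2n$. Let $U$ contain each player independently with probability $1/2$. With probability at least $1-\delta$, for all $t,h\ge0$:*

1. *if $G$ is $(k,t,h)$-stable, then $G[U]$ is $(k,(t+\delta\Delta)/2,(h+\delta n)/2)$-stable;*
2. *if $G[U]$ is $(k,t/2,h/2)$-stable, then $G$ is $(k,t+\delta\Delta,h+\delta n)$-stable.*

*Proof.* Let $\eta$ be a sufficiently small absolute multiple of $\delta/k$. Represent the two games by the weight vectors $1_N$ and $2\cdot1_U$. Call these $w$ and $w'$, in either order, and measure utilities and cardinalities with these weights. The entries of $w-w'$ are independent uniform signs.

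*Two small families.* Let $p$ be a large absolute multiple of $\log n/(\eta^2\Delta)$. Given $x\in[-2,2]^N$, independently set $\tilde x_j=2\operatorname{sgn}(x_j)/p$ with probability $p|x_j|/2$, and $\tilde x_j=0$ otherwise. By Bernstein's inequality, some outcome has at most $2pn$ non-zero entries and satisfies $\|Ax-A\tilde x\|_\infty\le\eta\Delta$.

Let $\mathcal H$ consist of all superlevel sets of all vectors $A\tilde x$ with $\tilde x$ of this sparse form. Then $N\in\mathcal H$ and $\log|\mathcal H|=O(n\log^2n/(\eta^2\Delta))$. For all $x\in[-2,2]^N$ and all $\theta$, some $H\in\mathcal H$ satisfies
$$\{j:(Ax)_j\ge\theta\}\subseteq H\subseteq\{j:(Ax)_j\ge\theta-2\eta\Delta\}.\tag{3}$$

Let $\mathcal Y$ consist of all averages of $M=\lceil n/(\eta^2\Delta)\rceil$ vectors from $\{0,\pm e_1,\pm e_2,\dots\}$. Any $y$ with $\|y\|_1\le1$ is the mean of a distribution on these vectors. The average $\tilde y\in\mathcal Y$ of $M$ independent draws satisfies
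$$\mathbb E\|Ay-A\tilde y\|_1\le\sqrt{n\,\mathbb E\|Ay-A\tilde y\|_2^2}\le\sqrt{n\Delta/M}\le\eta\Delta.\tag{4}$$

*Transferring a partition.* A *label* records a player's coalition and whether the player is exempt, so there are $2k$ labels. For each label $a_0$, each $H\in\mathcal H$ and each $y\in\mathcal Y$, define two *tests*, which are functions of a player $j$ and a label $a$:
$$[a=a_0]\,[j\in H]\,\max\{(Ay)_j,0\}\qquad\text{and}\qquad[a=a_0]\,[j\in H]\,\Delta/n.$$
Each test has entries in $[0,1]$ that sum to at most $\Delta$. Let $\mathcal T$ be the set of tests and $\mathcal F$ the convex hull of $\pm\mathcal T$. Vector contraction and the maximal inequality for Rademacher sums give
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_j(w_j-w'_j)\max_af(j,a)\Big|\le4\sqrt{\Delta\ln(2|\mathcal T|)}\le\delta\eta\Delta.$$
The last step uses the assumption on $\Delta$. So with probability at least $1-\delta$, the supremum is at most $\eta\Delta$. Assume this.

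Let $\sigma$ be a labelling of the support of $w$. For every $f\in\mathcal F$,
$$\sum_jw_jf(j,\sigma_j)\le\sum_jw'_j\max_af(j,a)+\eta\Delta.$$
By the minimax theorem, a single fractional labelling of the support of $w'$ matches the weighted sums of all tests within $\eta\Delta$. Round it independently for each player. By Hoeffding's inequality, some resulting labelling $\sigma'$ matches all tests within $2\eta\Delta$.

Let $C_c$ and $C'_c$, for $c\le k$, be the coalitions of $\sigma$ and $\sigma'$. The tests with $H=N$ and $y=\pm e_i$ show that
$$\|A(w1_{C_c})-A(w'1_{C'_c})\|_\infty=O(\eta\Delta).\tag{5}$$

*Transferring a deviation back.* Let $H\in\mathcal H$ and let $a$ be a label. We claim that for every $T'\subseteq H\cap\sigma'^{-1}(a)$ there is $T\subseteq H\cap\sigma^{-1}(a)$ with
$$\|A(w1_T)-A(w'1_{T'})\|_\infty=O(\eta\Delta).\tag{6}$$
Indeed, for $\|y\|_1\le1$, the symmetry of $A$, the tests and (4) give
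$$y^\top A(w'1_{T'})\le\sum_{j\in H\cap\sigma^{-1}(a)}w_j\max\{(Ay)_j,0\}+O(\eta\Delta).$$
The sum is the maximum of $y^\top A(wx)$ over fractional subsets $x$ of $H\cap\sigma^{-1}(a)$. By minimax, one $x$ works for all $y$. Rounding $x$ adds an error $O(\sqrt{\Delta\log n})=O(\eta\Delta)$, which proves (6).

*Conclusion.* Suppose that $\sigma$ witnesses weighted margin $t$ with exempt weight at most $h$. The tests of the second kind show that $\sigma'$ exempts weight at most $h+O(k\eta n)$.

Additionally exempt all players whose weighted utility under $\sigma'$ is below $-t-\delta\Delta/2$. By (3) and (5), those in $C'_c$ lie in a set $H\in\mathcal H$ on which $A(w1_{C_c})<-t$. This set contains no non-exempt member of $C_c$. Hence the tests of the second kind bound the added weight by $O(k\eta n)$, and the total exempt weight is at most $h+\delta n$.

Suppose that a non-empty set $S'$ of the remaining players gives each member weighted gain above $t+\delta\Delta$. For each $c$, apply (3) with $x=w'(1_{S'}-1_{C'_c})$ and $\theta=t+\delta\Delta$. This yields $H_c\supseteq S'\cap C'_c$. Use (6) to transfer $S'\cap C'_c$ to a set $S_c\subseteq H_c\cap C_c$ of non-exempt players, and let $S=\bigcup_cS_c$.

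By (3), (5) and (6), each member of $S$ has weighted gain at least $t+\delta\Delta-O(k\eta\Delta)>t$. Moreover, a member of $S'$ has weighted utility above $\delta\Delta/2$ for $S'$, so (6) implies $S\neq\emptyset$. This contradicts the choice of $\sigma$. ∎

**Algorithm 1** (for $\epsilon\le1/100$).

1. Take $\beta$ from Lemma 6, put $k=\lceil16/(\beta\epsilon)\rceil$, and let $C_\epsilon$ be sufficiently large.
2. Let $\ell$ be the largest integer with $2^{-\ell}d\ge C_\epsilon\nu\log^2(2\nu)$. If $\ell\le0$, read the whole game and decide exactly.
3. Put each player into $U$ independently with probability $p=2^{-\ell}$. Reject if $|U|>2pn$.
4. Read $G[U]$. Accept if and only if it is $(k,\beta pd/2,\epsilon pn/2)$-stable.

*Proof of Theorem 1.* By the choice of $\ell$, the algorithm uses $O_\epsilon(\nu^2\log^2(2\nu))$ players in either case. Assume $\ell\ge1$, and generate $U$ by successive halvings $N=U_0\supseteq\dots\supseteq U_\ell=U$.

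Put $d_i=2^{-i}d$. The probability that $G[U_i]$ has more than $2\nu d_i$ players or a degree above $2d_i$ is at most $(\nu d_i+1)e^{-d_i/3}$. These probabilities sum to less than $1/10$.

Let $\delta=\beta/120$ and $\delta_i=\delta2^{-(\ell-i)/10}$. For $i<\ell$, apply Lemma 7 to $G[U_i]$ with size bound $2\nu d_i$, degree bound $2d_i$ and error $\delta_i$. Its hypothesis holds for large $C_\epsilon$, because $d_i=2^{\ell-i}d_\ell$ while $\delta_i^{-6}=2^{0.6(\ell-i)}\delta^{-6}$.

Since $\sum_i\delta_i\le15\delta$, all applications succeed with probability at least $2/3$. The margin relative to $d_i$ and the number of exempt players relative to $\nu d_i$ then grow by at most $30\delta=\beta/4$ in total, in either direction.

If the core is non-empty, then $G$ is $(k,\beta d/4,\epsilon n/4)$-stable by Lemma 5, so the algorithm accepts. If the algorithm accepts, then $G$ is $(k,\beta d,\epsilon n)$-stable. As $d^2\ge C_\epsilon n$, Lemma 6 shows that $O(\epsilon dn)$ modifications make the core non-empty. Rescaling $\epsilon$ by an absolute constant completes the proof. ∎

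### 4.2 Lower Bounds

We first build a game $G_0$ in which each player $i$ has a prescribed threshold $\tau_i$. A non-empty set $S$ is *viable with margin $x$* if $u_i(S)>\tau_i+x$ for all $i\in S$, and *viable* if this holds for $x=0$.

The edge labels of $G_0$ store many candidate right-hand sides for each part of a linear system. A viable set must select candidates that are nearly satisfiable together, and a tester cannot know which candidates to read. Afterwards we enforce the thresholds by gadgets.

**The linear system.** There are $L$ *slots*. Each owns $r$ Boolean variables and $q=8r$ *sums*, where a sum adds three variables modulo 2. These variables may belong to any slots and may repeat. Let $m=Lr$ and $\lambda=10^{-4}$.

**Lemma 8.** *There is $\alpha>0$ such that, for all sufficiently large $r$ and $L$, the sums can be chosen so that every variable occurs 24 times and:*

- (E1) *any $j\le\alpha m$ sums involve at least $1.6j$ variables;*
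- (E2) *in every set $Z$ of $\lfloor10^{-6}L\rfloor$ slots, fewer than $\lambda q|Z|/4$ sums involve a variable owned by $Z$.*

*Proof.* Match the $24m$ positions in sums randomly to 24 copies of each variable. Any $j$ given positions all land in a given set of $v$ variables with probability at most $(v/m)^j$.

With $v=\lfloor1.6j\rfloor$, property (E1) fails for $j$ with probability at most
$$\binom{8m}{j}\binom mv(v/m)^{3j}\le\big(O(1)(j/m)^{0.4}\big)^j.$$
For small $\alpha$, these terms sum to less than $1/2$.

With $j=\lceil\lambda q|Z|/4\rceil$, a given $Z$ violates (E2) with probability at most $\binom{3q|Z|}{j}10^{-6j}\le3^{-j}$. There are $2^{O(|Z|)}$ sets $Z$, so the total is less than $1/2$ for large $r$. ∎

By (E1), any $\alpha m$ or fewer sums are linearly independent: $j$ sums that add up to zero involve at most $1.5j$ variables.

**The data.** Each slot has $r$ *pages*. A page holds one bit for each sum of its slot. In the *uniform* distribution, all bits are independent and uniform. In the *planted* distribution, we draw $r$ independent uniform assignments to the $m$ variables. In each slot we independently match them to the pages by a uniform bijection, and each page holds the values of the sums under its assignment.

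**Lemma 9.** *Let $L\ge C\log r$ for a large constant $C$. An algorithm that reads at most $\alpha mr/2$ bits accepts planted data with at least $0.99$ times the probability with which it accepts uniform data.*

*Proof.* Fix the algorithm's randomness and a leaf of its decision tree, which prescribes $Q\le\alpha mr/2$ bits. Consider the number of these bits on the pages of one fixed assignment. It is a sum of $L$ independent variables in $[0,q]$ with mean $Q/r$. By Hoeffding's inequality, it exceeds $\alpha m$ with probability at most $\exp(-\alpha^2L/128)$.

So with probability at least $0.99$ over the bijections, no assignment accounts for more than $\alpha m$ of the bits. In that case the $Q$ bits are independent and uniform. The leaf is therefore reached with probability at least $0.99\cdot2^{-Q}$. ∎

**Nodes and rules.** A *rule* has one node as its *head* and between one and three nodes as its *tails*.

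- Each slot has a maximally ST-robust graph. Its inputs, called *gates*, correspond to the pages, and its outputs correspond to the variables of the slot. Each arc is a rule.
- Each variable $x$ has nodes $(x,0)$ and $(x,1)$. Each is the head of one rule, whose tail is the output for $x$.
- Each sum $e$ has nodes $(e,0)$ and $(e,1)$. Every assignment to its variables gives a rule, whose tails are the corresponding variable nodes and whose head is the node for the resulting value.

The rules are acyclic, and each node occurs in at most $D$ rules for an absolute constant $D$.

**The game $G_0$.** Let $a$ be a multiple of a large constant $a_0$, with $q\mid a^2$, and put $s=a/(1000D)$. The players form *blocks* without internal edges. Each relation in the following table is a complete bipartite graph between blocks, and is listed once.

| block | size | relations | threshold |
|---|---|---|---|
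| gate | $a$ | | $0.95a$ |
| other node | $a$ | $(x,0)$ is an enemy of $(x,1)$, for each variable $x$ | $3.5a$ |
| *messenger* of a rule with $t$ tails | $4a$ | friend of its head, tails and shadow | $(t+5)a$ |
| *shadow* of a rule | $4a+s$ | enemy of its tails | $0.5a$ |
| *readers* of a page | $a$ | friend of the page's gate | $1.95a$ |

It remains to store the data. Put $g=a^2/q$, and number pages, sums and players from zero within their slots or blocks. For page $\pi$ and each $0\le j<a^2$, create a *link* from reader $\lfloor j/a\rfloor$ to sum $e=\lfloor j/g\rfloor$. If the page's bit for $e$ is $y$, the link makes this reader a friend of player $(j+g\pi)\bmod a$ of node $(e,y)$. It also makes the reader an enemy of the player with the same number in $(e,1-y)$.

Each reader has $a$ links, and each sum has $g$ links per page. For a fixed sum, the numbers $j+g\pi$ are $gr$ consecutive integers, so each player of a sum node meets at most $\lceil a/8\rceil$ links. Thus $G_0$ has $n_0=\Theta(ma)$ players and maximum degree $O(a)$. Only the labels of link edges depend on the data.

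**Lemma 10.** *For large $r$ and uniform data, with probability at least $0.99$ no set is viable.*

*Proof.* Let $S$ be viable, and call a block *active* if it meets $S$. If a messenger is active, then $S$ misses fewer than $s$ of its friends. Hence $S$ contains more than $a-s$ players of the head and of each tail, and more than $4a$ players of the shadow. It follows that no rule contributes positive utility to its tails.

An active node other than a gate receives at most $a$ from readers. So it is the head of a rule whose messenger and tails are active. In particular, $(x,0)$ and $(x,1)$ are not both active, since their utility would be at most $4a-(a-s)<3.5a$.

An active shadow needs its messenger, and an active reader needs its gate. Following rules backwards, we see that the set $J$ of slots with an active gate is non-empty. The active variable nodes form a partial assignment to the variables owned by $J$. Every active sum node states the value of a fully assigned sum.

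An active gate needs more than $0.95a$ readers, each with more than $0.95a$ links to friends in active nodes. Hence every slot of $J$ has a page on which more than $0.9q$ sums are fully assigned and agree with the page.

In particular, more than $7r|J|$ sums involve only $r|J|$ variables, so (E1) forces $|J|\ge\alpha L$. Take a union bound over $J$, the pages, and the assignments to the variables of $J$. By Hoeffding's inequality, the probability of such agreement is at most
$$\sum_{j\ge\alpha L}\big((e/\alpha)\,r\,2^r\,e^{-0.32q}\big)^j<0.01.\qquad∎$$

**Lemma 11.** *There is an absolute constant $\rho>0$ such that, for all planted data and every set $R$ of at most $\rho n_0$ players, some set disjoint from $R$ is viable with margin $2\rho a$.*

*Proof.* Implied constants do not depend on $\rho$. Add to $R$ all readers with more than $a/100$ links that meet $R$ in a sum node. Then $|R|=O(\rho n_0)$. Call a block *damaged* if more than $s/10$ of its players lie in $R$. There are $O(\rho m)$ damaged blocks.

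In each ST-robust graph, delete the damaged nodes and the heads of rules with a damaged messenger or shadow. Fix the fully connected sets of inputs and outputs that remain. We call

- a page *usable* if its gate is among these inputs and its reader block is undamaged;
- a variable *usable* if its output is among these outputs, and its two nodes and the blocks of their incoming rules are undamaged;
- a sum *usable* if its variables are usable, and its two nodes and the blocks of their incoming rules are undamaged.

Only $O(\rho m)$ pages and sums are unusable. By averaging, some planted assignment has an unusable page in only $O(\rho L)$ slots. Fix this assignment and its pages.

Let $Z$ initially contain the slots whose page is unusable or which have more than $\lambda q/2$ unusable sums. Then $|Z|=O(\rho L)$. Repeatedly add a slot if more than $\lambda q/2$ of its sums involve variables owned by $Z$. If $Z$ reached size $\lfloor10^{-6}L\rfloor$, then for small $\rho$ at least half of its slots would have been added, contradicting (E2).

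So the process stops with a non-empty complement $J$. Call a sum *live* if it is usable and all its variables are owned by $J$. In every slot of $J$, all but $\lambda q$ sums are live.

For each slot of $J$, select the gate of its page and paths through undeleted nodes from that gate to the outputs of all usable variables. Also select the nodes that state the planted values of its usable variables and live sums. Select the messengers and shadows of the rules that derive all these nodes. Let $S$ contain the players outside $R$ in the selected blocks. Finally add, from the page of each slot in $J$, the readers outside $R$ with at most $a/50$ links to sums that are not live. This last condition excludes at most $a/200$ readers per page.

In $S$, a messenger exceeds its threshold by at least $s-5s/10=s/2$. A shadow has utility at least $a-s/10$. Each rule costs a tail at most $1.1s$, so gates have utility at least $0.99a$ and other nodes at least $3.9a$. A reader has utility at least $1.97a-s/10$. All margins are at least $s/2$, which exceeds $2\rho a$ for small $\rho$. ∎

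**Enforcing the thresholds.** The next lemma ties utilities to the thresholds in every core-stable structure, even after modifications.

**Lemma 12.** *For every $\rho>0$ there are $\epsilon'>0$ and $a_0$ with the following property. By adding players and edges that do not depend on the data, $G_0$ extends to a game $G$ with $O_\rho(n_0)$ players and maximum degree $O_\rho(a)$, together with a fixed coalition structure $\Gamma_0$, such that:*

1. *If $G_0$ has no viable set, then $\Gamma_0$ is core stable in $G$.*
2. *Let $G'$ arise from $G$ by at most $\epsilon'an_0$ modifications, and let $\Gamma$ be core stable in $G'$. Then all but $\rho n_0$ players $i$ of $G_0$ have utility at most $\tau_i+\rho a$ under $\Gamma$ and meet at most $\rho a$ modifications.*

*Proof.* We need bipartite graphs of a prescribed rational density $l/M$. Split both sides into equal parts indexed by $\mathbb Z_M^h\times\mathbb Z_M$, and join the parts $(x,y)$ and $(x',y')$ if $\langle x,x'\rangle+y+y'\in\{0,\dots,l-1\}$. The graph is biregular. A random vertex has independent adjacencies to $(x',y')$ and $(x'',y'')$ whenever $x'-x''$ has a coordinate equal to 1. By Chebyshev's inequality, for every subset $Y$ of one side, almost all vertices of the other side have about $l|Y|/M$ neighbours in $Y$. Both errors, relative to the sizes of the sides, tend to zero as $h\to\infty$. We use these graphs for all densities below.

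*The gadget.* Let $b=Ba$ for a large constant $B$. For each block $X$ with threshold $\tau$, put $\mu=\tau|X|/(11b)=\Theta(a/B)$. Add six cliques of friends $Q_1,\dots,Q_6$, each of size $b$. Following [2], define the symmetric weights
$$w_{12}=w_{34}=w_{56}=6,\qquad w_{23}=w_{45}=w_{61}=5,\qquad w_{13}=w_{35}=w_{51}=4.$$
Join these pairs of cliques by friend edges of density $w_{kl}\mu/b$. Make all other pairs of cliques complete enemies. In each of the triples $(1,2,3)$, $(3,4,5)$ and $(5,6,1)$, the members receive total weights $(10,11,9)$.

Join $X$ to $Q_2$ by friend edges of density $\tau/b$. Each player of $X$ then has $\tau$ friends in $Q_2$, and each player of $Q_2$ has $11\mu$ friends in $X$. Make $X$ a complete enemy of $Q_1\cup Q_3$. Finally, give every $i\in X$ its own *escort* in $Q_2$, and make the escort an enemy of all neighbours of $i$ in $G_0$.

Each member of a clique has at most $22\mu$ friends outside it. The coalitions of $\Gamma_0$ are $X\cup Q_2$, $Q_3\cup Q_4$ and $Q_5\cup Q_6\cup Q_1$.

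*Proof of 1.* Under $\Gamma_0$, players of $X$ have utility $\tau$. Players of $Q_1,\dots,Q_6$ have utility $b-1+v\mu$ with $v=9,11,6,6,10,11$, respectively.

If a blocking set $S$ meets $Q_k$, it contains at least $b-22\mu$ members and at most $22\mu$ enemies of any given player of $S\cap Q_k$. So no two cliques of a gadget that $S$ meets are enemies.

For $Q_2$ to gain, $S$ must meet $Q_1$ or $Q_3$. Then players of $X$ would have negative utility, so $S$ avoids $X$, and $Q_2$ cannot gain after all. The cliques $Q_5$ and $Q_6$ already have their largest attainable weights. Without $Q_2$, $Q_5$ and $Q_6$, none of $Q_1$, $Q_3$ and $Q_4$ can gain. Hence $S$ lies in $G_0$ and is viable.

*Proof of 2.* Consider a gadget whose cliques meet at most $\zeta a^2$ modifications. With $B$ fixed, write $o(a)$ for terms that become arbitrarily small multiples of $a$ when $\zeta$ is small and $h$ and $a_0$ are large.

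All but $o(a)$ members of $Q_k$ meet only $o(a)$ modifications. They do not block $\Gamma$, so one of them has utility at least $b-o(a)$. Its coalition $M_k$ contains all but $23\mu$ members of $Q_k$, and at most $23\mu$ members of enemy cliques. Partition $\{1,\dots,6\}$ into classes according to equality of the $M_k$. No class contains enemies. Let $v_k$ be the weight that $k$ receives in its class.

Put $\kappa=500\mu/b$ and $\phi=|X\cap M_2|/|X|$. A clique from another class has at most $23\mu$ members in $M_k$. By the mixing property above, all but $o(a)$ members of $Q_k$ therefore have utility at most $b+(v_k+\kappa)\mu$, plus $11\phi\mu$ if $k=2$. This also holds for members outside $M_k$, whose utility is far below $b$.

Consequently, a set of pairwise friendly cliques yields a blocking coalition if each of them improves on this bound by at least $\kappa\mu$: simply omit the $o(a)$ atypical members. We distinguish the following cases.

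- If $\{3,4,5\}$ is a class, then $v_5=9$ and $v_6,v_1\le6$, so $\{5,6,1\}$ blocks.
- If neither $\{3,4,5\}$ nor $\{5,6,1\}$ is a class, then $v_3\le9$ and $v_4,v_5\le8$, so $\{3,4,5\}$ blocks.
- If $\{5,6,1\}$ is a class but $\{3,4\}$ is not, then $v_3\le5$ and $v_4=0$, so $\{3,4\}$ blocks.

So the classes are $\{5,6,1\}$, $\{3,4\}$ and $\{2\}$. As $\{1,2,3\}$ does not block, $\phi\ge1-\kappa$. Thus at most $\kappa|X|+23\mu=O(a/B)$ players of $X$ are separated from their escorts.

Including the more heavily modified gadgets, $O((1/B+\epsilon'/\zeta)n_0)$ players of $G_0$ are separated from their escorts. A friend that is accompanied by its escort contributes nothing. Hence the utility of a player $i$ of $G_0$ is at most $\tau_i$, plus its number of separated neighbours in $G_0$, plus its number of modifications. Degrees in $G_0$ are $O(a)$, independently of $B$. Markov's inequality gives the claim when we choose $B$ large and then $\epsilon'$ small. ∎

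*Proof of Theorem 2.* Take $\rho$ from Lemma 11 and apply Lemma 12. Choose $a=a_02^i=\Theta(d)$ so that $G$ has maximum degree at most $d$. Let $r$ be the largest power of two with $8r\le4^i$ and $r\le c\nu/\log\nu$, for a small constant $c$. Choose $L=\Theta(\nu/r)$ so that $G$ has at most $n$ players, and pad it with isolated players, who are singletons in $\Gamma_0$. For small $c$ and large $d_0$, all lemmas apply. We have $m=\Theta(\nu)$ and $an_0=\Theta(dn)$.

For uniform data, $\Gamma_0$ is core stable with probability at least $0.99$, by Lemmas 10 and 12.

For planted data, suppose that at most $\epsilon'an_0$ modifications produce a game with a core-stable structure. Let $R$ be the exceptional set in Lemma 12. Lemma 11 gives a set outside $R$ that is viable with margin $2\rho a$. This set blocks in the modified game, a contradiction. So planted games are $\epsilon$-far from having a non-empty core, for an absolute constant $\epsilon>0$. In particular, they are $\epsilon$-far from being stable under $\Gamma_0$.

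By Lemma 9, a tester for either problem must learn $\Omega(mr)$ bits of data. The underlying graph is fixed, so each query reveals at most one bit. Since $r=\Theta(\min\{d^2,\nu/\log\nu\})$, this proves the bound on queries.

For the bound on players, require $8r\le2^i$ instead. Then $q\mid a$, so all links of a reader lead to the same sum and carry the same bit. The number of bits learned is at most the number of readers seen. Now $r=\Theta(\min\{d,\nu/\log\nu\})$, which gives the claimed bound. ∎

## 5 Open Questions

Our bounds on the number of players match up to logarithmic factors, but our bounds on queries do not. With adjacency lists, linear query complexity is necessary up to about $d=n^{1/3}$ and avoidable from about $d=n^{1/2}$. Where does the transition lie?

The constant in Theorem 1 grows rapidly as $\epsilon\to0$, because Lemma 6 searches through $1/\epsilon$ scales of coalition sizes and uses regularity. We do not know whether $\mathrm{poly}(1/\epsilon)$ queries suffice in dense games.

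Finally, one may ask for the corresponding sample sizes for directed games and for popularity, where a deviation needs a majority instead of unanimity.
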